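# Limits on Queue Weights for Migration-Aware Scheduling with Unknown Job Sizes in Cloud Computing Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haritha and Singh schedule jobs of unknown size with a max-weight rule. It weighs each job type by the logarithm of its job count and subtracts penalties for running servers and migrating jobs. The logarithm makes the backlog exponential in the server penalty $V$. We ask whether a faster growing concave weight can take its place. For every weight $q^\alpha$ with $0<\alpha\le1$ and every positive migration penalty, we construct a single-hop cluster, loaded strictly inside its capacity region, whose backlog grows linearly in time with positive probability. This boundary is sharp. With bounded job sizes and a positive migration penalty, an unbounded concave weight whose elasticity has a limit is throughput optimal exactly when the limit is zero. All such throughput optimal weights leave a backlog superpolynomial in $V$. We then show that the linear weight is throughput optimal when the migration penalty is zero, so an arbitrarily small penalty can destabilize a stable cluster. Finally, we show that resuming preempted jobs first restores stability for the linear weight and gives backlog $O(V)$.

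## 1 Introduction

A cloud scheduler can count the waiting jobs of each type, but it often cannot tell how much work they carry. It also has reasons to switch servers off and to avoid interrupting jobs. Haritha and Singh [1] combine these concerns in one max-weight objective. Their Algorithm 2 gives a type with $q$ jobs the weight $g(q)=\log(1+q)$. It charges $V$ for each active server and $U$ for each preempted job.

The logarithm enters their analysis because the logarithms of the job count and of the workload differ by a bounded amount. It has a price. A server is switched on only when the weights are of order $V$, so the backlog is exponential in $V$. Their algorithm for known sizes has backlog $O(V)$. A linear weight, or at least a power of $q$, is the obvious remedy.

We show that this remedy can destroy stability, and we identify the features of the algorithm that are responsible.

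### 1.1 Related Work

Tassiulas and Ephremides [2] established the throughput optimality of max-weight scheduling. Eryilmaz et al. [3] extended it to a broad class of weight functions. In the usual drift arguments, a bounded change in the objective does not affect stability. The penalties of [1] are bounded, but they also determine which jobs of a type are served.

Maguluri and Srikant [4] analyzed non-preemptive scheduling with unknown sizes using a logarithmic weight and the expected residual workload. Ghaderi et al. [5] used logarithmic weights in wireless networks to obtain stability under any non-idling service order. Our proof of stability for slowly varying weights follows [1], [4] and [5]. Those stability proofs do not show that a slowly growing weight is necessary. For $\alpha$-fair bandwidth sharing, which also uses job counts, Paganini et al. [6] proved stability with general size distributions.

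Max-weight is known to fail in several other settings. Bramson et al. [7] proved transience in multihop networks. Van de Ven et al. [8] considered short-lived flows with varying channels, and Bhambay et al. [9] considered service opportunities that depend on past actions. Our cluster has fixed capacities, finitely many types and no routing. We are not aware of an earlier instability result for it. As in [7] and [10], we prove instability by iterating a growth cycle.

For the linear weight without migration penalty we use the fluid limit method of Dai [11]. Our Lyapunov function borrows two ideas from evolutionary game theory: the gap function of Hofbauer and Sandholm [12] and the storage functions of Fox and Shamma [13].

### 1.2 Our Contribution

We consider Algorithm 2 of [1] with a general unbounded concave weight $g$ and bounded job sizes. Let $\mathcal E(q)=qg'(q)/g(q)$ be the elasticity of $g$.

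1. We show that the algorithm is not throughput optimal if $U>0$ and $\liminf\mathcal E(q)>0$. This covers $q^\alpha$ for all $0<\alpha\le1$. The example has independent arrivals and fixed job sizes, and it works however the algorithm's remaining ties are broken.
2. We show that the algorithm is throughput optimal if $\mathcal E(q)\to0$. Among weights whose elasticity has a limit, this completes the classification for $U>0$. It also shows that no throughput optimal weight of this kind gives a backlog polynomial in $V$.
3. We show that the linear weight is throughput optimal when $U=0$, for all bounded size distributions.
4. We show that resuming preempted jobs first gives the linear weight the same orders of backlog and costs that [1] obtains with known sizes.

*Organization of the paper.* Section 2 gives the model and the algorithm. Section 3 presents the unstable cluster. Sections 4 and 5 treat slowly varying and linear weights, and Section 6 concludes. The proofs are in the appendices.

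## 2 System Model

Time is slotted. There are $L$ servers and $M$ types of virtual machines (VMs). Server $l$ can host any vector of VMs in a finite set $\mathcal W^l\subset\mathbb Z_+^M$, defined by linear resource constraints with nonnegative coefficients. Servers need not be identical. No server hosts more than $N_{\max}$ VMs.

*Job arrival model.* The vectors of arrival counts are bounded and i.i.d. across slots, with means $\lambda_m>0$. The sizes of type-$m$ jobs are i.i.d. in $\{1,\dots,S\}$ with mean $\bar S_m$, independently of everything else. The scheduler learns a size only when the job finishes. Arrivals in one slot can be served from the next, and the system starts empty.

### 2.1 Queue Lengths and System Capacity

The *age* of a job is the number of slots of service it has received. A job of age zero is *fresh*. Let $Q_{m,a}(t)$ count the type-$m$ jobs of age $a$, including those in service. We write $Q_m=\sum_aQ_{m,a}$ and $|Q|=\sum_mQ_m$.

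Let $\rho_m=\lambda_m\bar S_m$ and $\mathcal C=\sum_l\operatorname{conv}\mathcal W^l$. The load is *admissible* if $\rho+\epsilon\mathbf 1\in\mathcal C$ for some $\epsilon>0$. The system is *stable* if its mean backlog
$$\bar Q=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|Q(t)|$$
is finite. An algorithm is *throughput optimal* if it is stable in every cluster at every admissible load.

### 2.2 Costs

The running cost of a slot is the number of servers with a nonzero configuration. The migration cost is the number of preempted jobs. Their long-run means, defined like $\bar Q$, are $\bar C_1$ and $\bar C_2$.

The static optimum $C_{\rm opt}$ is the minimum of $\sum_l\mathbb P(N^l\ne0)$ over random configurations $N^l\in\mathcal W^l$ with $\sum_l\mathbb EN^l\ge\rho$.

### 2.3 Scheduling Algorithm

A *weight* is an unbounded, increasing, concave function $g$ on $[0,\infty)$ with $g(0)=0$, continuous at $0$ and continuously differentiable on $(0,\infty)$. Its elasticity lies in $(0,1]$.

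Let $n^l_{m,a}$ count the unfinished type-$m$ jobs, now of age $a$, that server $l$ served in the previous slot. A missing age index denotes a sum over ages.

**Algorithm MW($g$)**, with parameters $U,V\ge0$. In every slot, each server $l$ does the following.

1. Over all $N=(N_{m,a})$ with $(N_m)_m\in\mathcal W^l$, maximize
$$\sum_m g(Q_m)N_m-V\,\mathbf 1\{N\ne0\}-U\sum_{m,a}(n^l_{m,a}-N_{m,a})^+.\tag{1}$$
2. Among the maximizers, choose one that maximizes $\sum_{m,a}Q_{m,a}N_{m,a}$. Break the remaining ties arbitrarily.
3. Keep $\min\{n^l_{m,a},N_{m,a}\}$ of the jobs in service. Fill the other VMs with waiting jobs of the prescribed type and age, as long as there are any.

For $g(q)=\log(1+q)$ this is Algorithm 2 of [1], with its Steps 2–4 stated in words. Three properties follow directly.

**(F1)** The chosen configuration maximizes the first two terms of (1) to within $UN_{\max}$.

**(F2)** If $U>0$, the totals $(N_m)$ maximize
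$$\sum_m g(Q_m)N_m-V\,\mathbf 1\{N\ne0\}-U\sum_m(n^l_m-N_m)^+.\tag{2}$$
The server preempts exactly $(n^l_m-N_m)^+$ jobs of type $m$. It assigns its $(N_m-n^l_m)^+$ free VMs to ages with the largest $Q_{m,a}$. If $U=0$, it assigns all its VMs to such ages.

**(F3)** If $Q_m\ge SLN_{\max}$, all VMs of type $m$ are filled.

## 3 Scheduling with Polynomial Weights

The following theorem is our main result.

**Theorem 3.1.** *Let $g$ be a weight with $\liminf_{q\to\infty}\mathcal E(q)>0$, and let $U_0>0$. There is a cluster with an admissible load, independent arrivals across types and a fixed size for each type, with the following property. For all $0<U\le U_0$ and $0\le V\le U_0$, and however the remaining ties are broken, MW($g$) satisfies*
$$\mathbb P\Big(\liminf_{t\to\infty}|Q(t)|/t>0\Big)>0.$$

*Proof.* See Appendix B. ∎

The idea is to make the scheduler preempt jobs just before they finish. These jobs are counted in $Q_m$, although they carry almost no work. They are spread over many ages, so Step 2 keeps selecting fresh jobs and never resumes them.

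We use this to inflate the counts of the types in a ring, one after another. The inflated counts draw servers away from types that they serve efficiently. The lost capacity keeps the fresh queues long, which sustains the process.

### 3.1 The Cluster

Fix $\beta>0$ with $\mathcal E(q)\ge\beta$ for all $q\ge1$. Then
$$(q'/q)^\beta\le g(q')/g(q)\le q'/q\qquad(1\le q\le q').\tag{3}$$
We choose integer parameters in the following order.

- Take $k\ge12$ with $1.8^{\beta(k-4)}>20$, and put $\kappa=3^k$.
- Take $K$ so large that $\omega=20\kappa/K$ is small in terms of $k$ and $\beta$. The proofs impose finitely many such conditions.
- Put $S=(K+1)^2$, $P=2S-K-1$, $u=3K+1$, $R=uS$ and $b=2RK+1$.
- Take $h\ge2kKP$ so large that
$$\Gamma:=g(2Ph)-g(2Ph-h/2)>6Rb\,g(1)+U_0(2R+2).\tag{4}$$
This is possible because $\Gamma\ge\beta g(2Ph)/(4P)$.

*Types.* For each $j\in\mathbb Z_k$ there is a *pair* of twin *work types* $j^+,j^-$, of size $S$. There are also *signal types* $X,Y_0,\dots,Y_K$, of size 1. The *nominal* arrivals per slot are as follows.

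| Type | Nominal arrivals |
|---|---|
| each work type | $(K+20\kappa-1)u$ |
| $X$ | $2h$ |
| $Y_0$ | $(2P-1)h$ |
| $Y_\ell$, $1\le\ell\le K$ | $(2(S-\ell)+1)h$ |

Independently for each type and slot, the arrivals are nominal with probability $1-\eta$. Otherwise a signal type receives no jobs, and a work type receives a number uniform on $\{0,\dots,B\}$. We choose $B$ and $\eta$ last. The *deviation* of a slot is the $\ell_1$ distance of its arrival vector from the nominal one.

*Servers.* Let $\mathbf e_m$ be the unit vectors and $\mathbf p_j=\mathbf e_{j^+}+\mathbf e_{j^-}$. Each server can host the nonnegative integer vectors that are dominated by a convex combination of its listed configurations.

| Server | Number | Configurations |
|---|---|---|
| gate $(j,\ell)$ | one for each $j$ and $1\le\ell\le K$ | $\mathbf c_1=R\mathbf p_j+\mathbf p_{j-2}$; $\ \mathbf c_2=R\mathbf p_j+\mathbf p_{j+1}$; $\ \mathbf c_+=2R\mathbf e_{j^+}+\mathbf p_{j-1}+\mathbf e_{Y_\ell}$; $\ \mathbf c_-=2R\mathbf e_{j^-}+\mathbf p_{j-1}+\mathbf e_X$ |
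| helper of $j$ | $\kappa R$ for each $j$ | $20\mathbf p_j$ (*home*); $\ \mathbf p_{j-2}$ (*away*) |
| balancer of $j$ | one for each $j$ | $\mathbf e_{j^+}$; $\ \mathbf e_{j^-}$ |
| sink | one | $4Ph\sum_{\ell=0}^K\mathbf e_{Y_\ell}$ |
| reset server | one | $4Ph\,\mathbf e_X$; $\ 4Ph\,\mathbf e_{Y_0}$ |

These sets fit the resource model of [1]. Each is the set of integer points of a down-closed polytope, and so is defined by inequalities with nonnegative coefficients. Each inequality becomes a resource that is plentiful at all other servers.

With the gates in $\mathbf c_1$ and the helpers at home, every work type gets at least $(K+20\kappa)R$ VMs. Its load is at most $(K+20\kappa-1)R+\eta SB$. The sink and the reset server can exceed the signal loads. The load is therefore admissible when $\eta SB<R$.

The signal types act as a clock. When pair $j-1$ outweighs pairs $j-2$ and $j+1$, the gates of pair $j$ follow this clock between $\mathbf c_+$ and $\mathbf c_-$. They switch too often to finish any job of pair $j$. The balancer keeps the twins close enough for the clock to decide between them.

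### 3.2 Queue Length Evolution

We first study an auxiliary process. In a *fresh evolution*, each server maximizes (2), preempts any $(n^l_m-N_m)^+$ of its type-$m$ jobs, and fills all free work VMs with fresh jobs. We allow $Q_{m,0}$ to become negative for work types. Define
$$x_j=\frac{Q_{j^+}}{Ku},\qquad D_j=Q_{j^+}-Q_{j^-},\qquad \Delta_m=\frac1u\min_{a\ge1}(Q_{m,0}-Q_{m,a}).$$
The *side VMs* of a pair are its VMs on helpers and on the gates of other pairs.

Given $\delta>0$, a state is *$(i,r)$-good* if the following hold.

- **(G1)** $x_{i-1}=r$ and $|x_i-3r/4|\le r/100$.
- **(G2)** $1.9-\frac d{10k}\le x_{i-d}/x_{i-d-1}\le2.1+\frac d{10k}$ for $1\le d\le k-2$.
- **(G3)** $|D_j|\le\delta r$ for all $j$.
- **(G4)** On each server, the side VMs of two twins hold jobs of the same ages.

Let $\gamma_2=20\kappa$ and $\gamma_{-1}=\gamma_0=\gamma_1=-\kappa$. Let $\gamma_d=0$ for all other $d\in\mathbb Z_k$.

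**Lemma 3.1.** *There are $\delta>0$ and $r_0$, not depending on $B$, $\eta$ or $U,V\le U_0$, with the following property. Suppose a fresh evolution is $(i,r)$-good at slot $t$, with $r\ge r_0$. Suppose the deviations of the next $3r$ slots sum to at most $\delta r/2$. Then there is $T\in[1.7r,1.8r]$ such that:*

*(a) the state at $t+T$ is $(i+1,r')$-good with $r'\in[1.95r,2.05r]$, and every work queue $Q_m$ is at least $3^{-k}Kur$ in between;*

*(b) for each type $m$ of pair $j$ and $0\le s\le T$,*
$$\Delta_m(t+s)-\Delta_m(t)\ge(\gamma_{j-i}-6)s-r.$$

*Proof.* See Appendix A. ∎

**Remark 3.1.** The cluster is very large and heterogeneous, and its load is close to the boundary of the capacity region. We have not tried to optimize it. The proof uses Step 2 of the algorithm only when the fresh queue is the unique longest one. It therefore also covers filling free VMs with the youngest jobs first.

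## 4 Scheduling with Slowly Varying Weights

We next show that the hypothesis of Theorem 3.1 marks the boundary. In the upper bounds below, $C$ denotes a constant that does not depend on $U$ or $V$.

**Theorem 4.1.** *Consider MW($g$) at an admissible load.*

*(a) For every weight, $\bar Q\ge g^{-1}\big((V/N_{\max}-U)^+\big)-LN_{\max}$.*

*(b) If $\mathcal E(q)\to0$, then $\bar Q\le M\,g^{-1}\big(C(1+U+V)\big)+C$.*

*(c) If $\mathcal E(q)\to0$ and $U$ is fixed, then $\limsup_{V\to\infty}\bar C_1\le C_{\rm opt}$.*

*Proof.* See Appendix C. ∎

**Corollary 4.1.** *Let $U>0$, and suppose $\mathcal E(q)\to\alpha$. Then MW($g$) is throughput optimal if and only if $\alpha=0$. In that case, for fixed $U$, its mean backlog grows faster than every power of $V$.*

*Proof.* The first claim follows from Theorems 3.1 and 4.1(b). If $\alpha=0$, then $g(q)=q^{o(1)}$, and Theorem 4.1(a) gives the second. ∎

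**Remark 4.1.** The logarithm gives $\bar Q=e^{\Theta(V)}$. The weight $g(q)=\exp\sqrt{\log(e+q)}-e$ gives $\bar Q=e^{\Theta(\log^2V)}$, although we do not claim the same rate of convergence in part (c) for both. Corollary 4.1 concerns this family of algorithms. It is not a lower bound for all policies.

## 5 Scheduling with Linear Weights

### 5.1 Without a Migration Penalty

When $U=0$, the scheduler still accumulates partly served jobs, so job counts are still a poor measure of work. Nevertheless, the linear weight is safe.

**Theorem 5.1.** *For $g(q)=q$, $U=0$ and any $V\ge0$, MW($g$) is throughput optimal.*

*Proof.* See Appendix D. ∎

**Remark 5.1.** Take $g(q)=q$ in Theorem 3.1. The same cluster, with the same arrivals, is stable at $U=0$ and unstable at every $U\in(0,U_0]$. The penalty adds only a bounded term to the objective. It matters because it keeps jobs in service past the point at which Step 2 would have replaced them.

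### 5.2 A Modified Algorithm

The instability also requires a growing stock of preempted jobs. *Resume-first MW* removes this stock. Each server chooses totals that maximize (2) with $g(q)=q$ and keeps $\min\{n^l_m,N_m\}$ of its jobs. Free VMs are given to previously started jobs before any fresh job of the same type.

**Theorem 5.2.** *For $U,V>0$ and any admissible load, resume-first MW satisfies*
$$\bar Q\le C(1+U+V),\qquad \bar C_1\le C_{\rm opt}+\frac{C(1+U)}V,\qquad \bar C_2\le\frac CU.$$

*Proof.* See Appendix E. Once the stock is bounded, the argument is that of [1, Theorem 4.1]. ∎

## 6 Conclusion

With a positive migration penalty, the logarithm in the algorithm of [1] can be replaced by any concave weight of vanishing elasticity, but by no concave power. The linear weight becomes throughput optimal if the penalty is removed or preempted jobs are resumed first. We have not treated convex weights, or weights whose elasticity has lower limit zero without converging. We also do not know the worst-case fraction of capacity that power weights lose.

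## Appendix A: Proof of Lemma 3.1

Constants $C$ and terms $o(r)$ below do not depend on $B$, $\eta$, $U$ or $V$. Write $w_j=g(Q_{j^+})+g(Q_{j^-})$. The migration penalty of a gate, helper or balancer is at most $\Pi=U_0(2R+2)$.

In a fresh evolution, a work job finishes only after $S$ consecutive slots on one server. We use two consequences.

- A server with at most $v$ VMs for some set of work types finishes at most $v$ such jobs in any $S$ consecutive slots.
- If a server keeps exactly $v$ VMs of one work type over an interval, it preempts none of these jobs after the first slot. It starts and finishes them at rate $v/S$, up to a bounded error.

**Step 1: The clock.** We have $g(h)\ge\Gamma>V$. So the sink clears every $Y_\ell$ in every slot, and $Q_{Y_\ell}$ equals the arrivals of the previous slot. The reset server clears $X$ whenever $Q_X>(2P-1)h$. All signal queues are therefore at most $4Ph$.

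Call a slot *regular* if its arrivals and those of the preceding $2P$ slots are nominal. Under nominal arrivals, the reset server serves $X$ only when $Q_X>(2P-1)h$. Between clearings, $Q_X$ gains $2h$ per slot and loses at most $kK\le h/(2P)$ to the gates. A clearing thus occurs within $P$ slots, and every $P$ slots after that.

A regular slot therefore has a phase $\phi\in\{1,\dots,P\}$, the number of slots since the last clearing, and
$$2h\phi-h/2\le Q_X\le2h\phi.$$
For gate $(j,\ell)$, call the slot *positive* if $\phi\le S-\ell$ and *negative* otherwise. Positive runs have length $S-\ell$ and negative runs have length $S-(K+1-\ell)$. Both are shorter than $S$. By concavity,
$$g(Q_{Y_\ell})-g(Q_X)\ \begin{cases}\ge\Gamma&\text{in positive slots,}\\ \le-\Gamma&\text{in negative slots,}\end{cases}\tag{5}$$
and both weights are at least $\Gamma$.

**Step 2: Twins stay close.** Take $\delta$ small and $r$ large. In the $3r$ slots considered, all work queues are at most $Cr$. We argue up to the first slot in which one is below $3^{-k}Kur$.

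Until then, every gate, helper and balancer picks a nonzero configuration to which no work VM can be added. Each helper is thus at home or away.

A feasible vector of gate $(j,\ell)$ that uses pair $j-2$, pair $j+1$, $Y_\ell$ or $X$ lies below $\mathbf c_1$, $\mathbf c_2$, $\mathbf c_+$ or $\mathbf c_-$, respectively. Any other lies below one of
$$\mathbf m_v=v\mathbf e_{j^+}+(2R-v)\mathbf e_{j^-}+\mathbf p_{j-1},\qquad0\le v\le2R.$$
So the gate picks $\mathbf c_1$, $\mathbf c_2$, $\mathbf c_\pm$ or some $\mathbf m_v$. Side VMs of twins are opened and closed together. Hence (G4) persists, and side VMs do not affect $D_j$.

Put $d=r/\sqrt{g(r)}=o(r)$. If $D_j\ge d$, then
$$g(Q_{j^+})-g(Q_{j^-})\ge d\,g'(Cr)\ge\beta\sqrt{g(r)}/C,$$
which exceeds $\Pi+g(4Ph)$ for large $r$. The balancer then serves $j^+$, and each gate of pair $j$ gives the twins $(2R,0)$ or $(R,R)$ VMs.

Consider an interval on which $D_j\ge d$. A run of $(R,R)$ of length $s$ that follows $(2R,0)$ finishes exactly $R\lfloor s/S\rfloor$ jobs of $j^-$, and at least as many of $j^+$. Only the first run can favor $j^-$, and by at most $R$. So $D_j$ increases on the interval by at most $C$ plus the total deviation. The case $D_j\le-d$ is symmetric. Looking back to the last slot with $|D_j|<d$, or to $t$, we get
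$$|D_j(t')|\le|D_j(t)|+\delta r/2+o(r).\tag{6}$$

For each work type, the helpers finish jobs at rate at most $21\kappa u$. The balancer and the gates of other pairs provide at most $3K+1=u$ VMs. The pair's own gates finish jobs of the pair at rate at most $2Ku$. So the average of two twin queues falls at rate at most $(\kappa+2)u\le\omega Ku$, apart from deviations and a bounded error.

Initially $x_j\ge2.2^{-k}r$. By (6), for small $\omega$ and $\delta$, no work queue falls below $3^{-k}Kur$ within $3r$ slots.

**Step 3: Passing to a limit.** Suppose the lemma is false. Take counterexamples with $\delta\to0$, and with $r\to\infty$ so fast that the last term of (6) is at most $\delta r/4$. Then (G3) holds at the end as soon as $r'\ge1.95r$, and (G4) holds by Step 2. It remains to verify the other conclusions.

Along this sequence, the total deviation and all $|D_j|$ are $o(r)$. Along a subsequence, $i$ is fixed and $x_j(t+rs)/r$ converges uniformly on $[0,3]$. We call the limit $x_j(s)$. It is Lipschitz, with $-\omega\le\dot x_j\le1+\omega$.

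By (3), we may also assume that $g(Kur\,x)/g(Kur)$ converges locally uniformly on $(0,\infty)$ to a function $\hat g(x)$. This function satisfies the inequalities (3) for all positive arguments, and $w_j/(2g(Kur))\to\hat g(x_j)$.

**Step 4: The gates.** Call pair $j$ *flowing* if $x_{j-1}<\max\{x_{j-2},x_{j+1}\}$, and *stalled* if the reverse strict inequality holds.

Consider a compact interval on which pair $j$ is flowing. There $\max\{w_{j-2},w_{j+1}\}-w_{j-1}$ is of order $g(r)$, while $|g(Q_{j^+})-g(Q_{j^-})|=o(g(r))$. Its gates thus use only $\mathbf c_1$ and $\mathbf c_2$. Together they start and finish jobs of each twin at rate $Ku$, without preemption.

Now consider a compact interval on which pair $j$ is stalled, so that $w_{j-1}\ge\max\{w_{j-2},w_{j+1}\}$. In a regular slot, the better of $\mathbf c_\pm$ outweighs $\mathbf c_1$, $\mathbf c_2$ and every $\mathbf m_v$ by at least $\Gamma>\Pi$. So each gate of the pair picks $\mathbf c_+$ or $\mathbf c_-$. We have $|g(Q_{j^+})-g(Q_{j^-})|\le g(1)|D_j|$. By (4) and (5):

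- if $D_j\ge0$, the gate picks $\mathbf c_+$ in positive slots;
- if $D_j\le0$, it picks $\mathbf c_-$ in negative slots;
- if $|D_j|\le3b$, it does both, and we say it *follows the clock*.

Cut the interval into blocks of $S$ slots. Call a block *clean* if it and its predecessor lie in the interval and consist of regular slots. All but $o(r)$ blocks are clean. Within any block, $D_j$ changes by at most $b=2RK+1$ plus the block's deviation.

Suppose $D_j>b$ at the start of a clean block. Then $D_j>0$ throughout this block and its predecessor. Any $S$ consecutive slots of these blocks include a positive one, so the gates finish no $j^-$ job in the block. The balancer starts only $j^+$ jobs in the two blocks and never preempts them. It therefore finishes one $j^+$ job and no $j^-$ job in the block. Hence $|D_j|$ falls by at least one. The case $D_j<-b$ is symmetric.

So $(|D_j|-2b)^+$ never increases over a clean block, and it falls by at least one if it is positive. Its initial value and its total increase over the other blocks are $o(r)$. Thus all but $o(r)$ blocks are clean and start with $|D_j|\le2b$. In those blocks the gates follow the clock.

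Up to $o(r)$ jobs, the gates of a stalled pair therefore finish none of its jobs. They start jobs of each twin at rate
$$2RK/P=\big(K+K(K+1)/P\big)u\le(K+1)u.$$
Gate $\ell$ preempts $j^+$ jobs at age $S-\ell$ and $j^-$ jobs at age $S-(K+1-\ell)$. For each twin, different gates use different ages. So each age receives preempted jobs from these gates at rate at most $2R/P\le2u$.

Combining the completion rates with the bounds in Step 2 gives, almost everywhere,
$$|\dot x_j|\le\omega\ \text{ if $j$ is flowing},\qquad|\dot x_j-1|\le\omega\ \text{ if $j$ is stalled}.\tag{7}$$

**Step 5: The counts.** Initially the values $x_{i+1},x_{i+2},\dots,x_{i-1}=1$ increase in this order, with successive ratios in $[1.8,2.2]$. Also $x_i(0)\in[0.74,0.76]$, and $y:=x_{i+1}(0)\le1.8^{2-k}<0.003$.

As long as $x_{i+1}<x_i$, every pair other than $i$ and $i+1$ is flowing:

- pair $i+2$, because $x_{i+1}<x_i$;
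- pair $i-1$, because $x_{i-2}<x_i$;
- each remaining pair $j$, because $x_{j-1}<x_{j+1}$.

The last two sets of strict inequalities persist, by continuity. Indeed, by (7) these pairs move by at most $3\omega$, and $x_i$ falls by at most $3\omega$.

Pair $i$ is then stalled if $x_{i+1}<x_{i-1}$ and flowing if $x_{i+1}>x_{i-1}$. Pair $i+1$ is stalled if $x_i>x_{i-1}$ and flowing if $x_i<x_{i-1}$. By (7), the following happens, with absolute constants in the $O(\omega)$ terms.

1. First $x_i$ rises alone. It crosses $x_{i-1}$ at $s_1=1-x_i(0)+O(\omega)$.
2. Then $x_i$ and $x_{i+1}$ both rise. The latter crosses $x_{i-1}$ at $s_2=s_1+1-y+O(\omega)$, when $x_i=2-y+O(\omega)$.
3. Then $x_{i+1}$ rises alone. It first reaches $\frac34x_i$ at $s^*=s_1+1.5-1.75y+O(\omega)\in(1.7,1.8)$.

At each crossing, the difference concerned has derivative at least $1-2\omega$ on both sides. So each crossing occurs at a single instant.

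Let $t+T$ be the first slot in which $x_{i+1}\ge\frac34x_i$ in the unscaled process, and let $r'=x_i(t+T)$. Then $T/r\to s^*$. The limits of $r'/r$ and of the new ratio $x_i/x_{i-1}$ are both $2-y+O(\omega)\in(1.95,2.05)$. For small $\omega$, each ratio among $x_{i+2},\dots,x_{i-1}$ moves by less than $1/(10k)$. So (G1) and (G2) hold for $(i+1,r')$ far enough along the sequence. This gives (a).

**Step 6: The helpers.** The helpers of $j$ are away where $\hat g(x_{j-2})>20\hat g(x_j)$, and at home where the reverse strict inequality holds. On $[0,s^*]$ we have the following.

- If $j\notin\{i+1,i+2,i+3\}$, then $x_{j-2}<x_j$, and they are at home.
- If $j=i+2$, then $x_i/x_{i+2}\ge1.8^{k-4}$. They are away, by (3) and the choice of $k$.
- Up to time $s_1$, the helpers of $i+1$ are away for the same reason. Those of $i+3$ are at home, since $x_{i+1}<x_{i+3}$.

After $s_1$, the function $\log\hat g(x_{i+1})$ increases at rate at least $\beta(1-\omega)/2$. The functions $\log\hat g(x_{i-1})$ and $\log\hat g(x_{i+3})$ change at rate at most $3^k\omega$. For small $\omega$, the helpers of $i+1$ and of $i+3$ therefore each meet their threshold at most once.

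**Step 7: The fresh jobs.** Exclude $s_1$, $s_2$ and the at most two instants of Step 6. On a compact interval avoiding them, every pair is flowing or stalled, and every helper keeps one configuration. Let $a_j=1$ if the helpers of $j$ are away, and $a_j=0$ otherwise.

For a type $m$ of pair $j$, fresh jobs are started at rate at most
$$\big[(K+1)+20\kappa(1-a_j)+\kappa a_{j+2}+1\big]u.$$
The last term covers the balancer and the gates of other pairs. Each $Q_{m,a}$ with $a\ge1$ grows at rate at most $2u+u$, since the number of jobs in service is bounded. Subtracting these rates from the nominal arrival rate, $\Delta_m$ grows at rate at least
$$20\kappa a_j-\kappa a_{j+2}-6\ge\gamma_{j-i}-6.$$
The inequality uses Step 6.

Changes per slot are bounded apart from the deviation, so the excluded instants contribute nothing in the limit. Thus (b) holds with $o(r)$ in place of its last term. This contradicts the choice of the sequence. ∎

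## Appendix B: Proof of Theorem 3.1

Take $\delta$ and $r_0$ from Lemma 3.1. Enlarge $r_0$ to a multiple of $2^k$ with $3^{-k}Kur_0\ge SLN_{\max}$. Put $B=Kur_0$. Choose $\eta>0$ so that $\eta SB<R$ and the mean deviation is less than $\delta/10$. The load is then admissible.

With positive probability, the arrivals of slot 0 give equal twins with
$$x_0=\tfrac34r_0,\qquad x_{-d}=2^{1-d}r_0\quad(1\le d\le k-1).$$
The state at slot 1 is then $(0,r_0)$-good, and all jobs are fresh.

Independently and with positive probability, the deviations of slots $1,\dots,t$ sum to at most $\delta t/10$ for every $t$. This holds because a random walk with negative drift can stay nonpositive forever. We work on the intersection of these two events.

Follow MW($g$) from slot 1 until some work type has $\Delta_m\le0$ or $Q_{m,0}<LN_{\max}$. Continue from there with any fresh evolution. By (F2), the whole path is a fresh evolution.

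Lemma 3.1 now gives stages $i=0,1,\dots$ with starting slots $t_i$ and scales $r_i$. Indeed, $t_i\le2r_i$ implies that the deviation in the next $3r_i$ slots is at most $\delta r_i/2$. It also implies $t_{i+1}\le3.8r_i\le2r_{i+1}$.

Fix a type $m$ of pair $j$. Initially $\Delta_m\ge2^{-k}Kr_0$. Before the first stage with $i\equiv j-2$, it loses at most $3\kappa\,2.05^kr_0$. For large $K$, it therefore stays positive and enters that stage with $\Delta_m>r_i$.

Consider $k$ consecutive stages starting with such a stage, and suppose $\Delta_m>r:=r_i$ at their start. By Lemma 3.1(b), $\Delta_m$ stays positive in the first stage. The terms of that bound contribute as follows.

- The term $\gamma_2$ gains at least $20\kappa\cdot1.7r=34\kappa r$ in the first stage.
- The terms $-\kappa$ lose at most $1.8\kappa r(2.05+2.05^2+2.05^3)<27\kappa r$ in the next three.
- All other terms lose at most $12\cdot2.05^kr$ over the $k$ stages.

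So from the end of the first stage to the end of the $k$th,
$$\Delta_m\ge(7\kappa-12\cdot2.05^k)r>2.05^kr\ge r_{i+k}.$$
By induction, $\Delta_m>0$ in all slots. Then $Q_{m,0}\ge Q_m/S\ge LN_{\max}$ as well. The path therefore never leaves MW($g$).

During stage $i$ we have $t\le4r_i$ and $|Q(t)|\ge3^{-k}Kur_i$. Hence $\liminf|Q(t)|/t>0$. ∎

## Appendix C: Proof of Theorem 4.1

(a) A server is active only if (1) is at least its value at $N=0$. This requires $N_{\max}g(|Q|)-V\ge-UN_{\max}$. So no job leaves while $g(|Q|)<V/N_{\max}-U$. The backlog reaches this level almost surely, and afterwards stays within $LN_{\max}$ below it or higher. Fatou's lemma gives the claim.

(b) Let $J_m$ be the expected remaining work of type $m$, given the ages. Then $Q_m\le J_m\le SQ_m$, and $J_m$ has bounded increments. Each slot of service lowers it by one in conditional expectation. Write $\mathbb E_t$ for expectation given the past and $\mathrm d$ for a one-slot increment.

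Let $G(x)=\int_0^xg$ and $\Phi=\sum_mG(J_m)$. Subadditivity of $g$ and (F3) give
$$\mathbb E_t\,\mathrm d\Phi\le C+\sum_m\rho_mg(J_m)-\sum_{l,m}g(Q_m)N^l_m.\tag{8}$$
Since $\mathcal E\to0$, we have $g(Sq)/g(q)\to1$. So for every $\theta>0$,
$$g(J_m)-g(Q_m)\le\theta g(J_m)+C_\theta.\tag{9}$$
Use (F1) to compare with a random configuration of mean $\rho+\epsilon\mathbf 1$, and take $\theta$ small. We obtain
$$\mathbb E_t\,\mathrm d\Phi\le C(1+U+V)-\frac\epsilon2\sum_mg(J_m).\tag{10}$$

Let $\xi=G^{-1}(\Phi)$. Then $\max_mJ_m\le\xi\le\sum_mJ_m$, so $\sum_mg(J_m)\ge g(\xi)$. Also $\partial\xi/\partial J_m=g(J_m)/g(\xi)\le1$, so $\xi$ has bounded increments. Concavity of $G^{-1}$ gives $\mathrm d\xi\le\mathrm d\Phi/g(\xi)$.

By (10), $\mathbb E_t\,\mathrm d\xi\le-\epsilon/4$ whenever $\xi\ge\xi_0:=g^{-1}(4C(1+U+V)/\epsilon)$. Hence
$$\mathbb E_t\,\mathrm d\big[((\xi-\xi_0)^+)^2\big]\le C-\frac\epsilon2(\xi-\xi_0)^+.$$
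Summing over slots bounds the long-run mean of $\xi$ by $\xi_0+C$. Finally, $|Q|\le M\xi$.

(c) Use (F1) to compare with the random configuration that attains $C_{\rm opt}$. By (8) and (9),
$$\mathbb E_t\,\mathrm d\Phi+V\sum_l\mathbf 1\{N^l\ne0\}\le C(1+U+C_\theta)+VC_{\rm opt}+C\theta\sum_mg(J_m).$$
By (10), the long-run mean of the last sum is at most $C(1+U+V)$. Average over time and divide by $V$. Then let $V\to\infty$ and $\theta\to0$. ∎

## Appendix D: Proof of Theorem 5.1

**Fluid limits.** Fix a type and drop its index. Let $F_a$ be the probability that a size exceeds $a$, and let $f_a=F_a-F_{a+1}$. Ages range from 0 to the last age $z$ with $F_z>0$.

By (F2), age $a$ is served only when its queue is a longest one. The difference $Q_{a+1}-Q_a$ can increase only in such a slot. Hence it never exceeds $2LN_{\max}$.

Start from reachable states with $|Q|=n\to\infty$, and scale time and space by $n$. Apply the strong law to the arrivals and to the completion indicators at each age. Almost surely, every subsequence has a further subsequence converging uniformly on compact sets to a Lipschitz path. With $v_a\ge0$ the service rate at age $a$, this path satisfies, almost everywhere,
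$$\dot q_0=\lambda-v_0,\qquad\dot q_a=\frac{F_a}{F_{a-1}}v_{a-1}-v_a,$$
$$q_0\ge q_1\ge\dots\ge q_z\ge0,\qquad v_a=0\ \text{ if }q_a<q_0.$$

Let $\mathbf q$ and $\mu$ be the vectors, indexed by type, of total counts and total service rates. Let $\sigma(\mathbf q)=\max_{\nu\in\mathcal C}\nu\cdot\mathbf q$. By (F1) and (F3), $\mu\in\mathcal C$ and $\mu\cdot\mathbf q=\sigma(\mathbf q)$.

We work at a time $s$ at which these relations hold and all derivatives exist. The function $\sigma(\mathbf q(\cdot))-\mu(s)\cdot\mathbf q(\cdot)$ has a minimum at $s$. So $\dot\sigma=\mu\cdot\dot{\mathbf q}$.

**A Lyapunov function.** For each type, put
$$y_a=\sum_{j\le a}\frac{q_j}{F_j},\qquad c_a=\sum_{j\le a}\frac1{F_j}\ge1.$$
Then $\dot y_a=\lambda-v_a/F_a$. The type's total count is $\sum_bf_by_b$, and its $\rho-\mu$ equals $\sum_aF_a\dot y_a$. Therefore
$$\frac{d}{ds}\big(\sigma(\mathbf q)-\rho\cdot\mathbf q\big)=-\sum_{\rm types}\sum_{a,b}F_af_b\,\dot y_a\dot y_b.\tag{11}$$

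For $a\le b$, define $\theta_{ab}=\theta_{ba}=y_a-c_aq_b\ge0$. We claim that
$$\lambda\dot\theta_{ab}-\dot y_a\dot y_b\le-\dot q_0^{\,2}\,\mathbf 1\{q_b=q_0\}.\tag{12}$$
If $q_b<q_0$, then $v_b=0$. So $\dot y_b=\lambda$ and $\dot q_b\ge0$, and the left side is $-\lambda c_a\dot q_b\le0$.

If $q_b=q_0$, the nonnegative functions $q_0-q_j$, $j\le b$, vanish at $s$, and so do their derivatives. Then $\dot\theta_{ab}=0$ and $\dot y_a\dot y_b=c_ac_b\dot q_0^{\,2}$. This proves (12).

Let $c$ be the largest $c_z$ over all types. For a small $\zeta>0$, put
$$\Phi=\sigma(\mathbf q)-\rho\cdot\mathbf q+\sum_{\rm types}\Big(\lambda\sum_{a,b}F_af_b\theta_{ab}-\zeta y_z\Big).$$
Admissibility gives $(\epsilon-\zeta c)|\mathbf q|\le\Phi\le C|\mathbf q|$.

Call a type *flat* if $q_z=q_0$. A type that is not flat has $\dot y_z=\lambda$. By (11) and (12), it contributes at most $-\zeta\lambda$ to $\dot\Phi$. Since $\sum_{a,b}F_af_b\ge1$, a flat type contributes at most
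$$-\dot q_0^{\,2}+\zeta c|\dot q_0|\le-\tfrac12\dot q_0^{\,2}+\tfrac12\zeta^2c^2.$$

Suppose all types are flat and $\mathbf q\ne0$. From $\mu\cdot\mathbf q\ge(\rho+\epsilon\mathbf 1)\cdot\mathbf q$, some type has $\mu-\rho\ge\epsilon$. For that type $|\dot q_0|\ge\epsilon/(Sc)$.

So in all cases with $\mathbf q\ne0$,
$$\dot\Phi\le-\min\Big\{\zeta\min_m\lambda_m,\ \frac{\epsilon^2}{2S^2c^2}\Big\}+\tfrac12M\zeta^2c^2.$$
This is a negative constant for small $\zeta$. Hence there is an integer $T$ such that every fluid limit is zero at time $T$.

**Stability.** Increments of $|Q|$ are bounded. So for all large $n$, from any reachable state with $|Q|=n$, the second moment of $|Q|$ after $Tn$ slots is at most $n^2/2$.

Define $t_0=0$ and $t_{i+1}=t_i+T\max\{|Q(t_i)|,1\}$. Then
$$\mathbb E|Q(t_{i+1})|^2\le\tfrac12\mathbb E|Q(t_i)|^2+C,$$
so these moments are bounded. The sum of $|Q(t)|$ over $t_i\le t<t_{i+1}$ is at most $C(1+|Q(t_i)|^2)$. Since $t_i\ge i$, we get $\bar Q<\infty$. ∎

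## Appendix E: Proof of Theorem 5.2

A fresh job is started only if all started jobs of its type are in service. So each type has at most $LN_{\max}$ started and unfinished jobs. With $J_m$ as in Appendix C, it follows that $|J_m/\bar S_m-Q_m|\le C$.

For $\Phi=\sum_mJ_m^2/(2\bar S_m)$, we obtain
$$\mathbb E_t\,\mathrm d\Phi\le C+\sum_mQ_m\Big(\rho_m-\sum_lN^l_m\Big).$$
Property (F1) still holds. Comparing with the two random configurations used in Appendix C gives
$$\mathbb E_t\,\mathrm d\Phi\le C(1+U+V)-\epsilon|Q|,$$
$$\mathbb E_t\,\mathrm d\Phi+V\sum_l\mathbf 1\{N^l\ne0\}\le C(1+U)+VC_{\rm opt}.$$
Averaging over time proves the first two bounds.

For the third, fix a server and let $H_t(N)=\sum_mQ_m(t)N_m-V\mathbf 1\{N\ne0\}$. Repeating the previous totals preempts no job. So $U$ times the number of preemptions in slot $t$ is at most
$$H_t(N(t))-H_t(N(t-1))\le H_t(N(t))-H_{t-1}(N(t-1))+C.$$
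The sum over $t\le T$ telescopes to at most $CT+V$, because $|Q(T)|\le CT$. Dividing by $UT$ and summing over servers gives $\bar C_2\le C/U$. ∎
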